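# ILBaM: Value-Based Imitation Learning at the Complexity of the Expert's Own Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for offline imitation learning under general $Q^\pi$-realizability pay for a sup-norm cover of the value class, and hence for its behavior at every state and action. We show that only its behavior on the expert's state-action distribution matters. Suppose $k$ samples bring the Rademacher complexity of the class under this distribution below a small multiple of $(1-\gamma)\epsilon$. Then our algorithm, ILBaM, matches the expert's return to within $\epsilon$ from $\tilde O(k+(1-\gamma)^{-4}\epsilon^{-2})$ samples. The class may be arbitrary at actions the expert does not take, and it need only contain the value functions of deterministic policies. When all policies are realizable, a localized version also saves a factor of the horizon. It needs $\tilde O(p(1-\gamma)^{-3}\epsilon^{-2})$ samples, where $p$ is the metric entropy or pseudo-dimension of the class on the expert's support. Both bounds are optimal in the worst case up to logarithmic factors. The main tool shows, by polynomial extrapolation, that bagging turns moment matching on a finite list of states into moment matching on the population.

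In offline imitation learning (IL), a learner sees state-action pairs produced by an expert and must find a policy whose return is nearly as high. It observes no rewards and cannot interact with the environment. Value-based IL does this without a model of the expert. The learner instead receives a class $\mathcal Q$ of candidate action-value functions. We consider the standard assumption on this class and a weaker one.

**Assumption 0.1** ($Q^\pi$-realizability). $Q^\pi\in\mathcal Q$ for every memoryless policy $\pi$.

**Assumption 0.2** (Deterministic realizability). $Q^\pi\in\mathcal Q$ for every deterministic memoryless policy $\pi$.

Write $H=1/(1-\gamma)$. For general classes, Moulin et al. (2025) obtained a sample complexity of order $\epsilon^{-4}$. Under Assumption 0.1, ILeNA (Anonymous, 2026, Theorem 4.4) improves this to

$$O\left(\frac{H^4}{\epsilon^2}\log\frac{\mathcal N_\infty\big(\mathcal Q,\ \epsilon^2/(2304H^4|\mathcal A|)\big)}{\delta}\right).\tag{1}$$

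The sup-norm covering number $\mathcal N_\infty$ is an expensive measure of complexity. If the entropy at scale $r$ grows like $r^{-q}$, then (1) is of order $\epsilon^{-2-2q}$. It also charges for actions that never occur in a demonstration. This second cost looks unavoidable, because the learner does not recover the expert's policy and will take such actions.

> **Main Question.** Does imitation need more samples than uniform convergence of $\mathcal Q$ on the expert's own state-action distribution?

**Our Contribution:** Up to logarithmic factors, it does not.

- Theorem 4.2 replaces the covering number in (1) by the Rademacher complexity under the expert's distribution, and needs only Assumption 0.2. It improves $\epsilon^{-2-2q}$ to $\epsilon^{-\max\{2,q\}}$. It also gives bounds independent of the number of states for classes on which (1) grows linearly with that number.
- Theorem 4.6 uses a local Rademacher complexity under the same distribution. It improves $H^4$ to $H^3$ in (1) and in the linear case, while measuring the class only on the expert's support.
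- Proposition 4.8 shows that both theorems are tight in the worst case up to logarithmic factors.

The results are statistical. We make no claim of computational efficiency.

## 1 Notation and Problem Setting

The MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, kernel $P$, mean rewards in $[0,1]$, discount $\gamma$ and initial distribution $\rho_0$. No bound depends on $|\mathcal S|$. Put $\kappa=1-\gamma=1/H$. Policies are memoryless, and $V^\pi(\rho_0)$ is the unnormalized discounted return.

The expert $\pi^E$ is arbitrary. Its normalized state-action occupancy measure is $\mu$, with state marginal $\rho$. These satisfy

$$\rho(s')=\kappa\rho_0(s')+\gamma\sum_{s,a}\mu(s,a)P(s'|s,a).\tag{2}$$

**Imitation Learning.** The learner knows $\mathcal Q$ and $\gamma$, and receives $\tau$ independent pairs from $\mu$. It must output $\bar\pi$ such that $V^{\pi^E}(\rho_0)-V^{\bar\pi}(\rho_0)\le\epsilon$ with probability at least $1-\delta$. This is the setting of (1).

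**Notations.** We write $g(s,\pi)=\sum_a\pi(a|s)g(s,a)$, $\mu g=\mathbb E_\mu[g(S,A)]$ and $x_+=\max\{x,0\}$. We clip the members of $\mathcal Q$ to $[0,H]$, which preserves both assumptions, and work with $\mathcal F=\{Q/H:Q\in\mathcal Q\}$. Rademacher complexities are always taken under $\mu$:

$$\mathfrak R_k(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1k\sum_{i=1}^k\sigma_i\,g(S_i,A_i),$$

where the $(S_i,A_i)\sim\mu$ and the uniform signs $\sigma_i$ are independent. Covers have their centers in the class.

Given $\epsilon\in(0,H]$, $\delta\in(0,1)$ and a batch size $k$, we fix

$$\alpha=\frac{\epsilon}{60H^2},\qquad \zeta=\frac{\delta\alpha^2}{2},\qquad \iota=\log\frac1\zeta,\qquad D=\Big\lceil\log_2\frac{|\mathcal A|}{\zeta}\Big\rceil,\qquad m=8kD^2 .$$

The letters $C$ and $c$ denote sufficiently large and sufficiently small universal constants. The notation $\tilde O$ hides factors polylogarithmic in $|\mathcal A|$, $H$, $1/\epsilon$ and $1/\delta$.

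### 1.1 The Loss Function

Let $\mathcal L(\pi,g)=\mathbb E_\mu[g(S,A)-g(S,\pi)]$. This is affine in $\pi$, linear in $g$, and zero when $g$ depends only on the state. With $f^\pi=Q^\pi/H$, the performance-difference lemma (Kakade & Langford, 2002) reads

$$V^{\pi^E}(\rho_0)-V^\pi(\rho_0)=H^2\,\mathcal L(\pi,f^\pi).\tag{3}$$

The function $f^{\bar\pi}$ depends on the data, so we control $\mathcal L(\bar\pi,f)$ for all $f\in\mathcal F$ at once.

## 2 Towards an Expert-Only Sample Complexity

The proof of (1) uses uniform convergence over all policies the actor might play. That argument is unavailable when $\mathcal F$ is unrestricted at non-expert actions. We instead solve a matching problem on a finite list of states, and then transfer the solution to new states.

### 2.1 Matching on a List of States

Let $\hat\mu$ be the empirical measure of $k$ expert pairs. Call a class $\mathcal G\subseteq[-1,1]^{\mathcal S\times\mathcal A}$ *estimable* if

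$$\mathbb P\Big(\sup_{g\in\mathcal G}|\hat\mu g-\mu g|>\alpha\Big)\le\zeta^2 .$$

For a policy $b$ and a list $U=(U_1,\dots,U_n)$ of $n\ge k$ states, define

$$\Psi(b;U)=\binom nk^{-1}\sum_{I\subseteq[n],\,|I|=k}\Big(\sup_{g\in\mathcal G}\Big|\frac1k\sum_{i\in I}g(U_i,b)-\hat\mu g\Big|-2\alpha\Big)_+,$$

$$\mathcal K(U)=\big\{b:\ \Psi(b;U)\le\min_{b'}\Psi(b';U)+\zeta\big\}.$$

The function $\Psi$ is continuous and convex in $b$. Hence $\mathcal K(U)$ is nonempty, compact and convex. Neither object depends on the order of $U$.

The loss asks $b$ to match the expert's moments on a typical *sublist*. The learner thereby enforces uniform convergence at its own actions. The expert shows that this is feasible.

**Lemma 2.1.** *Let $\mathcal G$ be estimable. Let $U$ be a list of at least $k$ independent states from $\rho$, independent of $\hat\mu$. Then $\mathbb E\Psi(\pi^E;U)\le4\zeta^2$.*

*Suppose also that $b\in\mathcal K(U)$ is a random policy and that, given $b$, $\hat\mu$ and the multiset of $U$, the order of $U$ is uniformly random. Then for every fixed set $I$ of $k$ positions,*

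$$\mathbb E\Big(\sup_{g\in\mathcal G}\Big|\frac1k\sum_{i\in I}g(U_i,b)-\mu g\Big|-3\alpha\Big)_+\le7\zeta .$$

The proof is in Appendix B.1.

### 2.2 From Lists to the Imitating Policy

A *window* is a list of $m+1$ states. A *rule* assigns to each window $U$ a map $R_U:\mathcal S\to\Delta_M$ that does not depend on the order of $U$. Here $\Delta_M$ is the probability simplex in $\mathbb R^M$.

A *pool* is an array $X=(X_{j,z})_{j\in[m],z\in[4]}$ of independent states from $\rho$. The *bagged rule* picks one state from each row, adds the query state, and averages over the picks:

$$\bar R(s)=4^{-m}\sum_{z\in[4]^m}R_{(s,X_{1,z_1},\dots,X_{m,z_m})}(s).\tag{4}$$

**Proposition 2.2** (Core Proposition). *Fix any rule $R$ and any family $\mathcal T$ of maps $h:\mathcal S\to[-2,2]^M$. For $y:\mathcal S\to\mathbb R^M$ and a window $U\sim\rho^{m+1}$, let*

$$\|y\|_{\mathcal T}=\sup_{h\in\mathcal T}\big|\mathbb E_{S\sim\rho}\langle h(S),y(S)\rangle\big|,\qquad Z=\sup_{h\in\mathcal T}\Big|\frac1k\sum_{i=1}^k\langle h(U_i),R_U(U_i)\rangle\Big| .$$

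*Then for every $\theta\ge0$,*

$$\mathbb E\big(\|\bar R\|_{\mathcal T}-2\theta\big)_+\le2\,\mathbb E(Z-\theta)_++4e^{-k/4}+3\sqrt M\,2^{-D}.$$

No complexity measure of $\mathcal T$ or of the rule appears in the bound.

*Proof Sketch:* Keep each picked state with probability $t$, and otherwise replace it by a fresh draw from $\rho$. Call the resulting average $y_t$, so that $y_1=\bar R$. If $t\le1-1/(4D^2)$, the window almost always contains $k$ fresh states. These are exchangeable with the query even given the pool, so $Z$ controls $\|y_t\|_{\mathcal T}$.

The map $t\mapsto y_t$ is a polynomial, and bagging makes its coefficients decay geometrically. Chebyshev extrapolation therefore carries the bound to $t=1$ at the cost of a factor of two. The full proof is in Appendix B.2.

## 3 Algorithm: ILBaM

ILBaM stands for **I**mitation **L**earning by **Ba**gged **M**atching. Every batch of data below is disjoint from the earlier ones. Choices among solutions follow a fixed convention that sees lists only as multisets.

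### 3.1 The Basic Algorithm

**Algorithm 1: ILBaM**

1. Form $\hat\mu$ from $k$ pairs and set $\mathcal G=\mathcal F$.
2. For each window $U$, let $R_U$ be a policy in $\mathcal K(U)$.
3. Form a pool from the states of $4m$ further pairs. Output $\bar\pi=\bar R$.

Running $\bar\pi$ does not require the sum in (4). At each time step the agent draws a new $z$, solves the matching problem for that window, and samples its action from the solution.

### 3.2 The Localized Algorithm

Subtracting a function of the state from $f$ leaves $\mathcal L(\pi,f)$ unchanged but can reduce the variance. To save a factor of $H$, we need policies $\pi$ for which $f(s,\pi)$ is a good baseline. We obtain them from a calibration game played inside the sets $\mathcal K$.

**The calibrated rule.** Its inputs are $\mathcal G$, $\hat\mu$, a finite set $\mathcal F_0\subseteq\mathcal F$, and $k$ further pairs $(S_n,A_n)_{n\le k}$. Let $\mathcal J=\mathcal F_0\times\{\pm1\}$. For $j=(f,\sigma)\in\mathcal J$, define

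$$u_j(b;s,a)=\sigma f(s,b)\big(f(s,a)-f(s,b)\big)\in[-1,1].$$

A policy in place of $a$ means the average over its action at $s$.

Given a window $U$, let $U^n=(S_n,\dots,S_k,U)$. For $n=1,\dots,k$:

- The critic plays the Hedge weights $w_n(j)\propto\exp\big(\sqrt{2\log|\mathcal J|/k}\,\sum_{i<n}u_j(b_i;S_i,A_i)\big)$.
- The actor plays a policy $b_n\in\mathcal K(U^n)$ such that

$$\sum_{s\in U^n}\sum_{j\in\mathcal J}w_n(j)\,u_j(b_n;s,b')\le0\qquad\text{for all }b'\in\mathcal K(U^n).\tag{5}$$

The rule is $R_U=\frac1k\sum_{n}b_n$.

Sums over lists count multiplicity. Condition (5) has the form $\langle\Phi(b_n),b'-b_n\rangle\le0$ with $\Phi$ continuous. Any fixed point of $b\mapsto\mathrm{proj}_{\mathcal K(U^n)}(b+\Phi(b))$ satisfies it, so a solution exists by Brouwer's theorem.

**Algorithm 2: Localized ILBaM**

1. Form an empirical measure $\hat\mu_0$ from $k$ pairs. Let $\mathcal F_0$ be a maximal subset of $\mathcal F$ whose distinct members satisfy $\hat\mu_0|f-f'|>3\kappa$. For each $f\in\mathcal F$, choose $f^\circ\in\mathcal F_0$ with $\hat\mu_0|f-f^\circ|\le3\kappa$.
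2. Let $\pi_0$ be any policy and $\Lambda=\lceil\log_2(H+1)\rceil$. For $\ell=1,\dots,\Lambda$:
   - For $f\in\mathcal F_0$, let $\hat v(f)$ be the mean of $(f(S,A)-f(S,\pi_{\ell-1}))^2$ over $k$ new pairs.
   - Set
   $$\mathcal G_\ell=\{f-f^\circ\}_{f\in\mathcal F}\ \cup\ \{|f-f^\circ|\}_{f\in\mathcal F}\ \cup\ \Big\{\frac{f-f(\cdot,\pi_{\ell-1})}{\sqrt{1+\hat v(f)/\kappa}}\Big\}_{f\in\mathcal F_0}.$$
   - Build the calibrated rule for $(\mathcal G_\ell,\mathcal F_0)$ from $2k$ new pairs. Bag it over a new pool to obtain $\pi_\ell$.
3. Output the state-wise mixture $\bar\pi=\sum_{\ell=1}^\Lambda\omega_\ell\pi_\ell$, where $\omega_\ell=2^{\ell-1}/(2^\Lambda-1)$.

## 4 Analysis

### 4.1 Rademacher Complexity under the Expert

Assumption 0.2 suffices because of the following known fact (Dadashi et al., 2019).

**Lemma 4.1.** *Every $Q^\pi$ is a convex combination of action-value functions of deterministic policies.*

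Together with Lemma 2.1 and Proposition 2.2, this gives the first main theorem. The proofs are in Appendix B.3.

**Theorem 4.2.** *Suppose Assumption 0.2 holds and*

$$\mathfrak R_k(\mathcal F)\le\frac{\epsilon}{CH^2},\qquad k\ge\frac{CH^4\iota}{\epsilon^2}.$$

*Then Algorithm 1 uses $\tau=k+32kD^2$ samples, and with probability at least $1-\delta$,*

$$|V^{\pi^E}(\rho_0)-V^{\bar\pi}(\rho_0)|\le\epsilon .$$

**Remark 4.3.** Suppose the sup-norm entropy of $\mathcal F$ *on the support of $\mu$* is of order $r^{-q}$ at scale $r$, up to logarithms. Dudley's entropy integral then gives $\tau=\tilde O((H^2/\epsilon)^{\max\{2,q\}})$.

For example, let $\mathcal F$ consist of all 1-Lipschitz $[0,1]$-valued functions of a feature $\phi(s,a)$ in a metric space. The bound holds whenever the expert's features can be covered by $O(r^{-q})$ balls of radius $r$. Each state may also offer another action whose feature is at distance at least 1 from all other features. In that case the covering number in (1) is at least $2^{|\mathcal S|}$, while our bound is unchanged.

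### 4.2 Local Complexity and the Horizon

The saving in the horizon comes from a second-moment consequence of the Bellman equation.

**Lemma 4.4.** *For every policy $\pi$, the function $f=f^\pi$ satisfies $\mu[f^2]-\rho[f(\cdot,\pi)^2]\le\kappa$.*

The left side is not a variance, because the actions under $\mu$ come from the expert and not from $\pi$. Calibration lets us use it as one.

**Proposition 4.5.** *Let $\mathcal G$ be estimable and $k\ge CH^2(\log|\mathcal F_0|+\iota)$. Let $\pi$ be the bagged calibrated rule. With probability at least $1-48\zeta/\alpha$,*

$$\sup_{g\in\mathcal G}|\mathcal L(\pi,g)|\le7\alpha,\tag{6}$$

$$\mu\big[(f-f(\cdot,\pi))^2\big]\le\mu[f^2]-\rho[f(\cdot,\pi)^2]+6\kappa\qquad\text{for all }f\in\mathcal F_0.\tag{7}$$

Let $d$ be the logarithm of the $L_1(\mu)$ covering number of $\mathcal F$ at scale $\kappa$, and let

$$\mathcal F_{\rm loc}=\{f-f':\ f,f'\in\mathcal F,\ \mu|f-f'|\le4\kappa\}.$$

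**Theorem 4.6.** *Suppose Assumption 0.1 holds, $\epsilon\le\sqrt H$, and*

$$\mathfrak R_k(\mathcal F_{\rm loc})\le\frac{\epsilon}{CH^2},\qquad k\ge\frac{CH^3(d+\iota)}{\epsilon^2}.$$

*Then Algorithm 2 uses $\tau=O(kD^2\log(2H))$ samples, and with probability at least $1-\delta$,*

$$|V^{\pi^E}(\rho_0)-V^{\bar\pi}(\rho_0)|\le\epsilon .$$

**Corollary 4.7.** *Restrict the members of $\mathcal Q$ to the support of $\mu$. Let $p\ge1$ bound either the sup-norm entropy of the restricted class at scale $c\epsilon/H$, or its pseudo-dimension. Under Assumption 0.1 and for $\epsilon\le\sqrt H$, Algorithm 2 has sample complexity*

$$\tilde O\Big(\frac{p}{(1-\gamma)^3\epsilon^2}\Big).$$

For linear classes, $p$ can be the dimension of the span of the expert's features, and no norm bounds are needed. The proofs for this subsection are in Appendices B.4 and B.5.

### 4.3 Lower Bound

**Proposition 4.8.** *Let $\gamma\ge1/2$ and $\epsilon\le H/8$, and let $N\ge(H/\epsilon)^4$ be an integer. There are a class $\mathcal Q$ of size $N$ and $N$ two-action instances satisfying Assumption 0.1 with the following property. Any learner that succeeds with probability at least $1/2$ on each instance needs*

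$$\tau\ge\frac{H^3\log N}{256\,\epsilon^2}.$$

*On each instance, $\mathfrak R_k(\mathcal F)\le\sqrt{2\log N/(Hk)}$ for all $k$.*

This matches Corollary 4.7. When $\log N\ge H\iota$, the conditions of Theorem 4.2 hold on these instances with $k=O(H^3\log N/\epsilon^2)$. That theorem is therefore tight up to the factor $D^2$. The proof is in Appendix B.6.

## 5 Discussion

**What the data must contain.** Algorithm 1 uses actions only through the moments $\hat\mu f$. The rest of its data consists of states without actions, and the factor $D^2$ applies only to these.

**Limitations and future work.** Our bounds contain the factor $D^2$, which includes $\log^2|\mathcal A|$. For a constant horizon and a small sup-norm cover, (1) can therefore be smaller by logarithmic factors. We do not know whether an expert-only bound at these rates can avoid all dependence on $|\mathcal A|$. Our policies also solve a new optimization problem at every time step. It would be useful to find a compact policy with the same guarantee.

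## A Related Work

Moment matching in IL goes back to Abbeel & Ng (2004) and Syed & Schapire (2007), whose main results use known dynamics. Moulin et al. (2025) gave offline guarantees based on the loss $\mathcal L$ under $Q^\pi$-realizability. The closest work to ours is ILeNA (Anonymous, 2026), which also outputs a state-wise mixture. Both analyses cover the class in sup norm. Viano et al. (2026) show that realizing only $Q^{\pi^E}$ is not enough offline.

| Result | Realizable policies | Where the class is measured | Samples, up to logarithms |
|---|---|---|---|
| Moulin et al. (2025) | softmax | all pairs | $H^8\epsilon^{-4}\log\mathcal N_\infty$ |
| ILeNA | all | all pairs | $H^4\epsilon^{-2}\log\mathcal N_\infty$ |
| Theorem 4.2 | deterministic | under $\mu$ | $H^4\epsilon^{-2}+\min\{k:\mathfrak R_k(\mathcal Q)\le c\epsilon/H\}$ |
| Corollary 4.7 | all | support of $\mu$ | $H^3\epsilon^{-2}p$ |

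*Table 1: Sample complexity for general value classes, with $\epsilon$ measured in unnormalized return.*

Joshi et al. (2025) treat contextual bandits with a finite reward class by one pass of multiplicative weights. Our critic processes its data in the same way. Chakraborty & Ma (2026) prove lower bounds for that setting, and Proposition 4.8 is a discounted counterpart of their single-response bound.

Making $\sup_f|\mathcal L(\pi,f)|$ small is a form of outcome indistinguishability (Dwork et al., 2021). For binary outcomes, Hu et al. (2022) study its sample complexity, and Okoroafor et al. (2025) obtain Rademacher bounds for the related problem of omniprediction. The multiaccuracy tests there have the form $h(x)(y-p(x))$, so their complexity does not depend on which outcomes occur. That dependence is the main difficulty in our setting.

Several tools are borrowed. Adding the query to the sample and using exchangeability is the leave-one-out argument of Haussler et al. (1994). Dughmi et al. (2025) convert such guarantees to PAC bounds for one fixed loss, whereas Proposition 2.2 is uniform over a family of tests. Bagging is due to Breiman (1996), and its smoothing and stabilizing effects are studied by Buja & Stuetzle (2006) and Soloff et al. (2024). Extrapolation by Chebyshev polynomials is classical, and appears for example in Linial & Nisan (1990).

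The fixed point in (5) follows deterministic calibration and defensive forecasting (Kakade & Foster, 2004; Vovk et al., 2005). Lemma 4.4 is a total-variance argument of the kind used by Azar et al. (2013) and, for behavior cloning, by Foster et al. (2024).

## B Omitted Proofs and Lemmas

We use Talagrand's inequality in the following form (Bartlett et al., 2005, Theorem 2.1). Suppose all $g\in\mathcal G$ take values in $[-1,1]$ and have variance at most $v$ under $\mu$. Then with probability at least $1-2e^{-x}$,

$$\sup_{g\in\mathcal G}|\hat\mu g-\mu g|\le4\mathfrak R_k(\mathcal G)+\sqrt{2vx/k}+3x/k.\tag{8}$$

In every application of Proposition 2.2 we have $k\ge4\iota$ and $M\le|\mathcal A|^2$. Its last two terms then sum to at most $7\zeta$. When the rule depends on data other than the pool, we apply the proposition conditionally on that data and then take expectations.

### B.1 Proof of Lemma 2.1

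Let $e=\sup_g|\hat\mu g-\mu g|\le2$. Estimability gives $\mathbb E(e-\alpha)_+\le2\zeta^2$.

Fix $I$ and attach an independent expert action to each $U_i$ with $i\in I$. The resulting $k$ pairs define a copy $e'$ of $e$. By Jensen's inequality,

$$\sup_g\Big|\frac1k\sum_{i\in I}g(U_i,\pi^E)-\hat\mu g\Big|\le\mathbb E[e'|U]+e .$$

Hence $\mathbb E\Psi(\pi^E;U)\le2\,\mathbb E(e-\alpha)_+\le4\zeta^2$.

For the second claim, the order of $U$ is conditionally uniform, so all terms in the average defining $\Psi(b;U)$ have the same expectation. That expectation is at most $\mathbb E\Psi(\pi^E;U)+\zeta$. Replacing $\hat\mu$ by $\mu$ and $2\alpha$ by $3\alpha$ adds at most $\mathbb E(e-\alpha)_+$. The total is at most $\zeta+6\zeta^2\le7\zeta$. ∎

### B.2 Proof of the Core Proposition

For $t\in[0,1]$, define a random list $W^t$ of $m$ states. Independently for each $j$, with probability $t$ the entry $W^t_j$ is a uniformly chosen entry of row $j$ of the pool. Otherwise it is a fresh draw from $\rho$. Set

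$$y_t(s)=\mathbb E\big[R_{(s,W^t)}(s)\,\big|\,X\big],$$

so that $y_1=\bar R$. Put $\eta=1/(4D^2)$.

**Step 1: the bound for $t\le1-\eta$.** Let $U=(S,W^t)$, where $S\sim\rho$ is also fresh. The number of fresh entries of $W^t$ is binomial with mean at least $m\eta=2k$. By Chernoff's bound, the event $\mathcal E$ that $U$ has at least $k$ fresh positions has probability at least $1-e^{-k/4}$. This event is independent of $X$.

On $\mathcal E$, let $I$ be the first $k$ fresh positions, which include that of $S$. Define $Z_I$ as $Z$, but with the average taken over $I$.

Condition on $X$, on the set of fresh positions, and on the other entries. The fresh entries are then i.i.d., and the rule ignores order. So for each $h$, the variables $\langle h(U_i),R_U(U_i)\rangle$ with $i\in I$ have the same conditional mean. Therefore

$$\big|\mathbb E_{S\sim\rho}\langle h(S),y_t(S)\rangle\big|\le\Big|\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1k\sum_{i\in I}\langle h(U_i),R_U(U_i)\rangle\,\Big|\,X\Big]\Big|+2e^{-k/4}.$$

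Taking the supremum over $h$ gives $\|y_t\|_{\mathcal T}\le\mathbb E[\mathbf 1_{\mathcal E}Z_I|X]+2e^{-k/4}$.

Now condition only on the fresh positions and the chosen columns. Then $U\sim\rho^{m+1}$, so on $\mathcal E$ the variable $Z_I$ has the law of $Z$. Jensen's inequality yields

$$\mathbb E(\|y_t\|_{\mathcal T}-\theta)_+\le\mathbb E(Z-\theta)_++2e^{-k/4}.\tag{9}$$

**Step 2: decay of the coefficients.** Fix $s$ and let $\varphi(w)=R_{(s,w)}(s)$ for $w\in\mathcal S^m$. Take its Hoeffding decomposition $\varphi=\sum_{J\subseteq[m]}\varphi_J$ under $\rho^m$. Each $\varphi_J$ depends only on the coordinates in $J$ and has mean zero in each of them when the others are fixed. Moreover,

$$\sum_J\mathbb E\|\varphi_J\|_2^2=\mathbb E\|\varphi\|_2^2\le1 .$$

The term $\varphi_J(W^t)$ averages to zero whenever a position in $J$ is fresh. Hence

$$y_t(s)=\sum_Jt^{|J|}G_J,\qquad G_J=4^{-|J|}\sum_{z\in[4]^J}\varphi_J\big((X_{j,z_j})_{j\in J}\big).$$

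Summands with different indices $(J,z)$ are orthogonal, because one of them involves a pool variable that the other does not. So the $G_J$ are orthogonal, and

$$\mathbb E\|G_J\|_2^2=4^{-|J|}\,\mathbb E\|\varphi_J\|_2^2.\tag{10}$$

**Step 3: extrapolation.** Let $T_D$ be the Chebyshev polynomial of degree $D$, and let $\psi(t)=T_D(2t/(1-\eta)-1)$. There are points $1-\eta=t_0>\dots>t_D=0$ with $\psi(t_i)=(-1)^i$. The Lagrange weights

$$\lambda_i=\prod_{j\ne i}\frac{1-t_j}{t_i-t_j}$$

satisfy $\sum_i\lambda_i\chi(t_i)=\chi(1)$ for every polynomial $\chi$ of degree at most $D$. The sign of $\lambda_i$ is $(-1)^i$, so

$$\sum_i|\lambda_i|=\psi(1)=T_D\Big(\frac{1+\eta}{1-\eta}\Big)=\cosh\Big(2D\operatorname{artanh}\frac1{2D}\Big)\le\cosh(\log3)<2 .$$

The first inequality holds because $\operatorname{artanh}(x)/x$ is increasing on $(0,1)$.

Let $\Delta=y_1-\sum_i\lambda_iy_{t_i}$. In $\Delta(s)$, the coefficient of $G_J$ is zero for $|J|\le D$ and at most 3 in absolute value otherwise. By (10), $\mathbb E\|\Delta(s)\|_2^2\le9\cdot4^{-(D+1)}$ for every $s$. Since $\|h(s)\|_2\le2\sqrt M$, we get $\mathbb E\|\Delta\|_{\mathcal T}\le3\sqrt M\,2^{-D}$.

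Finally, $\|\cdot\|_{\mathcal T}$ is a seminorm, so

$$\big(\|\bar R\|_{\mathcal T}-2\theta\big)_+\le\sum_i|\lambda_i|\big(\|y_{t_i}\|_{\mathcal T}-\theta\big)_++\|\Delta\|_{\mathcal T}.$$

Take expectations and apply (9). ∎

### B.3 Proofs of Lemma 4.1 and Theorem 4.2

**Lemma 4.1.** The value function solves $(\mathrm{Id}-\gamma P_\pi)V^\pi=r_\pi$. By Cramer's rule, $V^\pi(s)$ is a ratio of two determinants. In each, row $s'$ is a $\pi(\cdot|s')$-average of rows indexed by actions. Multilinearity gives

$$V^\pi=\sum_{\beta:\mathcal S\to\mathcal A}\frac{\det(\mathrm{Id}-\gamma P_\beta)\prod_{s}\pi(\beta(s)|s)}{\det(\mathrm{Id}-\gamma P_\pi)}\,V^\beta,$$

and shows that the weights sum to one. The displayed determinants are positive, since they equal 1 at $\gamma=0$ and do not vanish on $[0,1)$. The identity $Q^\pi=r+\gamma PV^\pi$ transfers the decomposition to $Q^\pi$. ∎

**Theorem 4.2.** Apply (8) with $v=1$ and $x=3\iota$. For large $C$, it shows that $\mathcal F$ is estimable.

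Use Proposition 2.2 with $M=|\mathcal A|$ and the tests $h_f(s)=(f(s,a)-\mu f)_{a\in\mathcal A}$. Then $\|\bar\pi\|_{\mathcal T}=\sup_f|\mathcal L(\bar\pi,f)|$. Lemma 2.1 gives $\mathbb E(Z-3\alpha)_+\le7\zeta$, so $\mathbb E(\|\bar\pi\|_{\mathcal T}-6\alpha)_+\le21\zeta$. By Markov's inequality,

$$\mathbb P\Big(\sup_f|\mathcal L(\bar\pi,f)|>7\alpha\Big)\le21\zeta/\alpha\le\delta.\tag{11}$$

By Lemma 4.1, $f^{\bar\pi}$ lies in the convex hull of $\mathcal F$. Linearity of $\mathcal L$ and (3) bound the absolute value gap by $7H^2\alpha\le\epsilon$. ∎

### B.4 Variance and Calibration Lemmas

**Lemma 4.4.** The Bellman equation reads

$$f(s,a)=\kappa\,r(s,a)+\gamma\sum_{s'}P(s'|s,a)f(s',\pi).$$

The right side is a convex combination, so $f(s,a)^2\le\kappa+\gamma\sum_{s'}P(s'|s,a)f(s',\pi)^2$. Integrate against $\mu$ and use (2). ∎

**Proposition 4.5.** Let $U\sim\rho^{m+1}$ be independent of the data, and let $I$ be its first $k$ positions. Put $U^{k+1}=U$. Let $\mathcal I_n$ be the $\sigma$-field generated by $\hat\mu$, the pairs $(S_i,A_i)_{i<n}$, and the multiset of $U^n$.

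These $\sigma$-fields increase, because $U^n$ is $U^{n+1}$ with $S_n$ added. By induction, $w_n$ and $b_n$ are $\mathcal I_n$-measurable. Given $\mathcal I_n$, the order of $U^n$ is uniform and $A_n\sim\pi^E(\cdot|S_n)$.

*Matching.* Lemma 2.1 applies to each $b_n$, with the list $U^n$ and the positions that correspond to $I$. By convexity, its bound also holds for the average $R_U$. The argument for (11), with $\mathcal G$ in place of $\mathcal F$, proves (6) with failure probability at most $21\zeta/\alpha$.

*Calibration on the window.* Let $Y_{n,j}=u_j(b_n;S_n,A_n)$. Let $\bar Y_{n,j}$ be the average of $u_j(b_n;s,\pi^E)$ over $s\in U^n$, and let $Y'_{n,j}$ be its average over $(U_i)_{i\in I}$. Then $\bar Y_{n,j}=\mathbb E[Y_{n,j}|\mathcal I_n]$. Decompose

$$Y'_{n,j}=(Y'_{n,j}-\bar Y_{n,j})+\big(\bar Y_{n,j}-Y_{n,j}+\langle w_n,Y_n-\bar Y_n\rangle\big)+\big(Y_{n,j}-\langle w_n,Y_n\rangle\big)+\langle w_n,\bar Y_n\rangle .$$

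We bound the four terms using the assumption on $k$.

1. The first term is at most 2. For each $n$, apply Hoeffding's inequality for sampling without replacement given $\mathcal I_n$. The maximum over $j$ exceeds $\kappa/3$ with probability at most $|\mathcal J|e^{-k\kappa^2/18}\le\zeta$.
2. The second term is a martingale difference bounded by 4. By Azuma's inequality, its average over $n$ exceeds $\kappa/3$ for some $j$ with probability at most $|\mathcal J|e^{-k\kappa^2/288}\le\zeta$.
3. By the regret bound for Hedge, the average of the third term is at most $\sqrt{2\log|\mathcal J|/k}\le\kappa/3$ for every $j$.
4. The fourth term is at most 1. By (5), it is nonpositive if $\pi^E\in\mathcal K(U^n)$, which holds whenever $\Psi(\pi^E;U^n)\le\zeta$. By Lemma 2.1 and Markov's inequality, this fails with probability at most $4\zeta$ for each $n$.

So $Z'=\max_j\frac1k\sum_nY'_{n,j}$ satisfies

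$$\mathbb E(Z'-\kappa)_+\le2\zeta+4\zeta+4\zeta=10\zeta .$$

*Calibration on the population.* Take $M=|\mathcal A|^2$. Consider the rule and tests

$$R'_U(s)=\frac1k\sum_nb_n(\cdot|s)\otimes b_n(\cdot|s),\qquad h_f(s)_{a,a'}=f(s,a)\big(f(s,\pi^E)-f(s,a')\big),\quad f\in\mathcal F_0 .$$

Since $\mathcal J$ contains both signs, the variable $Z$ of Proposition 2.2 for these choices is $Z'$. Hence $\mathbb E(\|\bar R'\|_{\mathcal T}-2\kappa)_+\le27\zeta$. It follows that $\|\bar R'\|_{\mathcal T}\le3\kappa$ except with probability $27\zeta/\kappa\le27\zeta/\alpha$.

Fix data for which this bound holds. Draw $(S,A)\sim\mu$, and independently draw $z\in[4]^m$ and $n\in[k]$ uniformly. Let $B=f(S,b_n)$, where $b_n$ is computed on the window $(S,X_{1,z_1},\dots,X_{m,z_m})$. Then

$$\mathbb E[B|S,A]=f(S,\pi),\qquad\big|\mathbb E[B(f(S,A)-B)]\big|\le3\kappa .$$

Two applications of Jensen's inequality give

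$$\begin{aligned}\mu\big[(f-f(\cdot,\pi))^2\big]&\le\mathbb E(f(S,A)-B)^2\\&=\mu[f^2]-\mathbb EB^2-2\,\mathbb E[B(f(S,A)-B)]\\&\le\mu[f^2]-\rho[f(\cdot,\pi)^2]+6\kappa .\end{aligned}$$

This is (7). The two failure probabilities sum to at most $48\zeta/\alpha$. ∎

### B.5 Proofs of Theorem 4.6 and Corollary 4.7

**Theorem 4.6.** Since $\epsilon\le\sqrt H$, we have $\alpha\le\kappa^{3/2}/60$. For any prescribed small $c$, taking $C$ large gives

$$\mathfrak R_k(\mathcal F_{\rm loc})\le c\alpha,\qquad\sqrt{\frac{\kappa(d+\iota)}k}\le c\alpha,\qquad\sqrt{\frac{d+\iota}k}\le c\kappa,\qquad\frac{d+\iota}k\le c\alpha.\tag{12}$$

*The net.* Every $f\in\mathcal F$ is one of $e^d$ cover points plus a member of $\mathcal F_{\rm loc}$. Massart's finite-class bound gives $\mathfrak R_k(\mathcal F)\le\mathfrak R_k(\mathcal F_{\rm loc})+\sqrt{2d/k}$. By contraction, the class $\{|f-f'|:f,f'\in\mathcal F\}$ has complexity at most $2\mathfrak R_k(\mathcal F)$.

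By (8) and (12), with probability at least $1-\zeta$, every empirical distance $\hat\mu_0|f-f'|$ is within $\kappa$ of $\mu|f-f'|$. Distinct members of $\mathcal F_0$ are then more than $2\kappa$ apart in $L_1(\mu)$. Consequently

$$|\mathcal F_0|\le e^d,\qquad\mu|f-f^\circ|\le4\kappa\quad\text{for all }f\in\mathcal F.\tag{13}$$

*The stages.* Write $v_\ell(f)=\mu[(f-f(\cdot,\pi_\ell))^2]$. Condition on the data before stage $\ell$, and assume (13). By Hoeffding's inequality, with probability at least $1-\zeta$ we have $|\hat v(f)-v_{\ell-1}(f)|\le\kappa$ for all $f\in\mathcal F_0$.

On this event, all members of $\mathcal G_\ell$ take values in $[-1,1]$ and have second moment at most $4\kappa$. The first two families in $\mathcal G_\ell$ have complexity at most $\mathfrak R_k(\mathcal F_{\rm loc})$, by (13) and contraction. Apply (8) to each of them with $x=3\iota$. Apply it also to each single function in the third family with $x=d+3\iota$. By (12), every deviation is at most $\alpha$, except with probability $6\zeta^3\le\zeta^2$. So $\mathcal G_\ell$ is estimable and Proposition 4.5 applies.

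We have $\Lambda\le2H\le1/(30\alpha)$. The total failure probability is therefore at most

$$\zeta+\Lambda(\zeta+48\zeta/\alpha)\le50\Lambda\zeta/\alpha\le2\zeta/\alpha^2=\delta .$$

Assume from now on that no failure occurs.

*The variances.* Let $f=f^{\bar\pi}$, which lies in $\mathcal F$ by Assumption 0.1. Abbreviate $v_\ell=v_\ell(f^\circ)$. Averaging (7) and using convexity of the square,

$$\sum_\ell\omega_\ell v_\ell\le\mu[(f^\circ)^2]-\rho[f^\circ(\cdot,\bar\pi)^2]+6\kappa .$$

We now replace $f^\circ$ by $f$ on the right. By (13), the first term changes by at most $8\kappa$. By (6), the function $g=|f-f^\circ|$ satisfies

$$\rho[g(\cdot,\bar\pi)]=\mu g-\mathcal L(\bar\pi,g)\le4\kappa+7\alpha\le5\kappa,$$

so the second term changes by at most $10\kappa$. Lemma 4.4 then gives $\sum_\ell\omega_\ell v_\ell\le25\kappa$.

Since $v_0\le1$, $\omega_1\le\kappa$ and $\omega_{\ell+1}=2\omega_\ell$, we obtain

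$$\sum_\ell\omega_\ell v_{\ell-1}\le\kappa+2\sum_\ell\omega_\ell v_\ell\le51\kappa .$$

*The value gap.* Functions of the state do not affect $\mathcal L$. Hence (6) gives

$$|\mathcal L(\pi_\ell,f)|\le|\mathcal L(\pi_\ell,f-f^\circ)|+|\mathcal L(\pi_\ell,f^\circ)|\le7\alpha+7\alpha\sqrt{2+v_{\ell-1}/\kappa}.$$

By concavity of the square root, $|\mathcal L(\bar\pi,f)|\le7\alpha(1+\sqrt{53})<60\alpha$. Equation (3) bounds the absolute value gap by $\epsilon$. The algorithm uses $k+\Lambda(3k+4m)$ samples. ∎

**Corollary 4.7.** Suppose first that $p$ bounds the entropy, and put $\xi=c\epsilon/H^2\le\kappa$. On the support of $\mu$, the class $\mathcal F$ has a sup-norm $\xi$-cover of size at most $e^p$. Thus $d\le p$.

Each member of $\mathcal F_{\rm loc}$ is within $2\xi$, on that support, of a difference of two cover points whose second moment is at most $6\kappa$. Bernstein's maximal inequality over these at most $e^{2p}$ differences gives

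$$\mathfrak R_k(\mathcal F_{\rm loc})\le2\xi+O\big(\sqrt{\kappa p/k}+p/k\big).$$

So some $k=O(H^3(p+\iota)/\epsilon^2)$ meets the conditions of Theorem 4.6.

Suppose next that $p$ bounds the pseudo-dimension. For every probability measure on the support of $\mu$, the $L_1$ covering number of $\mathcal F$ at scale $\xi\le1$ is at most $(C/\xi)^{Cp}$ (Haussler, 1995). Hence $d=O(p\log(2H))$, and a bound of the same form holds for $\mathcal F_{\rm loc}$ in $L_2$.

A $[-1,1]$-valued class with such covering numbers and second moments at most $v\le1$ has Rademacher complexity

$$O\Big(\sqrt{vp\log(2/v)/k}+p\log(2/v)/k\Big)$$

(Giné & Guillou, 2001, Proposition 2.1). Take $v=\min\{1,4\kappa\}$. Then some $k=O(H^3(p\log(2H)+\iota)/\epsilon^2)$ suffices. ∎

### B.6 Proof of the Lower Bound

*The instances.* The initial state $s$ is uniform on $\{\pm1\}^N$, and $\mathcal A=\{\pm1\}$. There are two more states, both absorbing. The good one has reward 1, and all other rewards are 0.

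In instance $j$, the action $a=s_j$ leads to the good state and the other action leads to the bad state. Every policy has the same action-value function $Q_j$. It equals $\gamma H\,\mathbf 1\{a=s_j\}$ at initial states, $H$ at the good state, and 0 at the bad state. Take $\mathcal Q=\{Q_1,\dots,Q_N\}$.

Let $\theta=8\epsilon/H\le1$. The expert plays $s_j$ with probability $(1+\theta)/2$ at initial states, and plays uniformly elsewhere. Call its occupancy measure $\mu_j$.

Making the action uniform at initial states, while keeping the state marginal, gives a measure $\mu_0$ that does not depend on $j$. Initial states have mass $\kappa$, so $\mathrm{KL}(\mu_j\|\mu_0)\le\kappa\theta^2$.

*Few instances are solved by one policy.* For a policy with mean action $\bar a(s)$, let $\xi_j=\mathbb E_{S\sim\rho_0}[\bar a(S)S_j]$, where $S_j$ is the $j$th coordinate of $S$. Its value gap in instance $j$ is $\gamma H(\theta-\xi_j)/2$. Success therefore requires $\xi_j\ge\theta/2$. Bessel's inequality gives $\sum_j\xi_j^2\le1$, so a policy succeeds on at most $4/\theta^2$ instances.

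*Information.* Draw $j$ uniformly. If the learner's data came from $\mu_0$, it would succeed with probability at most $4/(N\theta^2)\le1/(16\sqrt N)$. With data from $\mu_j$, it succeeds with probability at least $1/2$. The data-processing inequality gives

$$\tau\kappa\theta^2\ge\tfrac12\log(16\sqrt N)-\log2\ge\tfrac14\log N,$$

which is the claimed bound on $\tau$.

*Rademacher complexity.* The functions $Q_j$ agree at the absorbing states. Given a sample with $n_0$ initial states, Massart's bound on the empirical Rademacher complexity of $\mathcal F$ is $\sqrt{2n_0\log N}/k$. Since $\mathbb En_0=\kappa k$, Jensen's inequality gives $\mathfrak R_k(\mathcal F)\le\sqrt{2\kappa\log N/k}$. ∎
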